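# On the exact limit of learning chaotic dynamics with RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss gradients of a chaotic recurrent neural network (RNN) diverge, and many training schemes have been designed to contain them. This leaves open whether chaos obstructs only gradient descent, or learning as such. Here we give an exact answer. Let an unknown RNN with $M$ units be observed every $\tau$ steps, through $N$ channels, in Gaussian noise of variance $\sigma^2$. Suppose that its positive finite-time Lyapunov exponents sum to at most $h$. We prove that for large $M$ the minimax squared error of reconstructing its attractor is
$$\sigma^2\big(1-e^{-2\tau h/N}\big).$$
Polynomially many observations attain this value for standard RNNs, piecewise-linear RNNs, LSTMs and GRUs, without any hyperbolicity or mixing assumption. No algorithm improves on it without a number of observations that is exponential in the dimension of the reconstruction space, for dimensions up to $M/\log M$. The same barrier arises from every mixing hyperbolic attractor seen through an unknown readout network. Chaos is thus an obstacle for all learning methods, and the obstacle is measured by the sum of the positive exponents rather than by the largest one.

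## 1 Introduction

A central use of RNNs in science is dynamical systems (DS) reconstruction. From noisy recordings one seeks a generative model with the same long-term behavior as the recorded system. Many systems of interest are chaotic. Mikhaeil, Monfared and Durstewitz [18] showed that the gradients of a chaotic RNN explode, and argued that this is a problem of principle. As a partial remedy they proposed teacher forcing at intervals of the predictability time $\ln 2/\lambda_{\max}$.

Exploding gradients, however, are a property of one family of algorithms, and suitable forcing keeps them bounded [9]. The questions behind that work concern the learning problem itself. Is a chaotic system harder to learn than a regular one for *every* method? If so, by how much, and which function of the Lyapunov spectrum decides?

Here we answer these questions in the minimax sense. Put
$$D(R):=\sigma^2\big(1-e^{-2R}\big),\qquad R=\tau h/N. \tag{1}$$
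Thus $R$ is the entropy that the system can produce per recorded number. We prove the following.

- A number of observations polynomial in $M$ gives error $D(R)+o(1)$. In particular, networks with $h=0$ are learned with vanishing error, even if almost all of their units are hidden (Theorem 1).
- No learner does better with subexponentially many observations. This remains true if $\lambda_{\max}$ is required to be arbitrarily small (Theorem 2 and Corollary 1).
- The lower bound does not depend on an unusual kind of chaos. Any mixing hyperbolic attractor can produce it (Theorem 3).
- Exponentially many observations do remove the barrier (Theorem 4).

The sample complexity of DS reconstruction therefore jumps from polynomial to exponential exactly at the error level (1).

## 2 Related works

*Training on chaotic data.* After sparse teacher forcing [18], Hess et al. [9] proved that generalized teacher forcing bounds the Jacobian products. Recent work studies forcing as a regularizer [23] and through the geometry of its loss [8]. Park et al. [19] derive correct long-term statistics from $C^1$ accuracy and an assumption on shadowing orbits. Topel [24] uses entropy to compare observables for reconstruction. None of these results gives a limit that is valid for all algorithms.

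*Inference for deterministic systems.* Lalley [13] and Lalley and Nobel [14] proved that Gaussian noise cannot be removed consistently from orbits of hyperbolic systems. The latter paper asks whether estimation is still possible when denoising is not. For fixed families, maximum likelihood can be consistent as the sample size tends to infinity [15]. Closest to our work, McGoff and Nobel [16] proved that least squares is consistent for families of zero entropy and can fail at positive entropy. These results are qualitative. We determine the error at every entropy, for all estimators, and uniformly over networks of growing size. In the worst case and at subexponential sample sizes, estimation turns out to be exactly as hard as denoising.

*Information theory.* For a known linear system with one output, (1) is the stationary output error of the Kalman filter, a form of Bode's integral (cf. [5]). The same expression is the error of a Gaussian codebook at its decoding threshold [17]. Romanov et al. [20] found that channel capacity also marks a transition in learning Gaussian mixtures with unrelated centers. Our sources have only polynomially many parameters, so their noisy law is always learnable from polynomially many samples.

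Our proofs use several classical tools. The upper bound combines Ruelle's covering argument [21], Stam's inequality [22, 4] and the I-MMSE identity [6]. For nonsmooth maps, Ruelle's argument usually comes with a condition on the mass near the singularities [12], which we avoid. The lower bound uses soft covering [26, 7], in the form of the proof in [3], with pairwise independent hashing as in [10].

## 3 Theoretical analysis: Relation between Lyapunov spectrum and learnability

### 3.1 Preliminaries: Sources, errors and entropy

We consider autonomous RNNs $z\mapsto F(z)$ of the types studied in [18]. These are standard RNNs with ReLU, tanh or logistic activation, piecewise-linear RNNs (PLRNNs), LSTMs and GRUs. Jacobians are computed as in backpropagation, with $\mathrm{ReLU}'(0)=0$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

A *source* $S$ of size $M\ge2$ consists of:

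- an RNN $F$ with at most $M$ state variables;
- an affine readout $z\mapsto Bz+b\in\mathbb R^N$, with $N\le M$;
- an $F$-invariant probability measure $\mu$.

All parameters, and all coordinates of points of $\operatorname{supp}\mu$, are bounded in modulus by $M^2$. Nothing else is assumed about $\mu$. Every output coordinate is then bounded by $A:=2M^5$.

A *trial* of length $L$ is a sequence
$$y_t=x_t+\sigma\xi_t,\qquad x_t=BF^{\tau t}(z)+b,\qquad t=1,\dots,L,$$
where $z\sim\mu$ and the $\xi_t$ are independent standard Gaussian vectors. The noise level $\sigma>0$ and the integer $\tau\ge1$ are fixed and known. We study two tasks.

*Tracking.* From one trial, estimate the noise-free outputs. The error is $\frac1{NL}\sum_t\mathbb E|\hat x_t-x_t|^2$. The estimator is a *filter* if $\hat x_t$ depends only on $y_{1:t}$. Any teacher-forced RNN is an example.

*Reconstruction.* From $K$ independent trials, estimate the law $\nu_S$ of $(x_1,\dots,x_\ell)$. This is the invariant measure in a delay space of dimension $d=N\ell$. A *learner* is any measurable, possibly randomized, rule that returns a law $\hat\nu$ on $\mathbb R^d$. Its error is $\mathbb E\,\Delta(\hat\nu,\nu_S)$, where
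$$\Delta(\nu,\nu'):=\frac1d\inf\big\{\mathbb E|X-X'|^2:\ X\sim\nu,\ X'\sim\nu'\big\}$$
is the squared Wasserstein distance per coordinate.

Let $J_s(z)$ be the product of $s$ consecutive Jacobians along the orbit of $z$, and let $\varsigma_i$ denote singular values. We define
$$h(S):=\frac1s\int\sum_i\log^+\varsigma_i\big(J_s(z)\big)\,d\mu(z),\quad s:=M^2,\qquad R_S:=\frac{\tau h(S)}N. \tag{2}$$
This is the mean sum of the positive Lyapunov exponents over the horizon $M^2$. A fixed network is a source of every large size $M$. By the multiplicative ergodic theorem, (2) then converges to the $\mu$-average of $\sum_i\lambda_i^+$ as $M\to\infty$. The limit is zero for stable fixed points, stable cycles and quasi-periodic attractors.

Our reference class $\mathcal S_{M,N}$ consists of all sources of size $M$ with $N$ channels that can be specified in finite precision. By this we mean:

- all parameters are rational, with denominators at most $2^M$;
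- $\mu$ is the weak limit of the time-averaged state distributions, started from the uniform law on a box;
- the corners of this box are rational, with the same bounds on modulus and denominator.

There are $O(M^2)$ numbers to specify, so $\log|\mathcal S_{M,N}|=O(M^3)$.

### 3.2 What polynomially many observations achieve

**Theorem 1.** *Let $\mathcal S$ be any family of sources of size $M$ with $N$ channels such that $\log|\mathcal S|\le M^4$. Put $\varepsilon_M=C\log M/M$, where $C$ depends only on $\sigma$ and $\tau$.*

*(i) If $L\ge M^9$, there is a filter whose tracking error is at most $D(R_S)+\varepsilon_M$ for every $S\in\mathcal S$.*

*(ii) If $L\ge M^9+\ell$ and $K\ge M^{26}$, there is a learner whose reconstruction error is at most $D(R_S)+\varepsilon_M$ for every $S\in\mathcal S$.*

Neither procedure needs to know $h(S)$. We have not optimized the powers of $M$. The proof has two ingredients. The first is a quantitative Ruelle inequality, which holds even if $\mu$ charges the ReLU borders.

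**Proposition 1.** *For every source of size $M$,*
$$I(x_{1:L};y_{1:L})\le\tau L\,h(S)+C\,(L+M^9)\frac{\log M}M .$$

*Proof.* See Appx. A.2. ∎

The second ingredient turns information into squared error.

**Lemma 1.** *Let $X\in\mathbb R^N$ be a bounded random vector and $S$ a random label with finitely many values. Let $Y=X+\sigma\xi$, with $\xi$ standard Gaussian and independent of $(X,S)$. Write $I_S$ for the mutual information of $X$ and $Y$ given the value of $S$. Then, for $0<\gamma\le1$,*
$$\mathbb E\big|X-\mathbb E[X|Y]\big|^2\le(1+\gamma)N\,\mathbb E\,D(I_S/N)+\frac{4\sigma^2}\gamma I(S;Y).$$

*Proof.* First ignore the label, and let $p$ be the density of $Y$. Since $\mathbb E[\sigma\xi|Y]=-\sigma^2\nabla\log p(Y)$, the error equals $N\sigma^2-\sigma^4\,\mathbb E|\nabla\log p(Y)|^2$. The differential entropy of $Y$ is $I(X;Y)+\frac N2\log(2\pi e\sigma^2)$. Stam's inequality (F1 in Appx. A.1) therefore gives
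$$\mathbb E\big|X-\mathbb E[X|Y]\big|^2\le N\,D\big(I(X;Y)/N\big). \tag{3}$$

Now let $e(u)$ and $\bar e(u)$ be the minimal mean squared errors at noise variance $1/u$, without and with knowledge of $S$. Both are nonincreasing, and $e\ge\bar e$. Put $u_1=\sigma^{-2}$ and $u_0=u_1/(1+\gamma)$. We have $I(S;Y)=I(X;Y)-I(X;Y|S)$, so (F2) yields
$$2I(S;Y)=\int_0^{u_1}(e-\bar e)\,du\ \ge\ (u_1-u_0)\big(e(u_1)-\bar e(u_0)\big).$$
Here $u_1-u_0\ge\gamma/(2\sigma^2)$. Finally, apply (3) given $S$ at noise variance $(1+\gamma)\sigma^2$. Extra noise does not increase information, so $\bar e(u_0)\le(1+\gamma)N\,\mathbb E D(I_S/N)$. ∎

*Proof of Theorem 1.* (i) Draw $S$ from an arbitrary prior $\pi$ on $\mathcal S$, and use the filter $\hat x_t=\mathbb E[x_t|y_{1:t}]$. Apply Lemma 1 to $x_t$, conditionally on $y_{1:t-1}$, with $\gamma=1/M$. Let $i_t$ be the information between $x_t$ and $y_t$ given the values of $S$ and $y_{1:t-1}$.

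By the chain rule, $\sum_t\mathbb E[i_t|S]$ is the information $I(x_{1:L};y_{1:L})$ of the source $S$. Also $\sum_tI(S;y_t|y_{1:t-1})\le\log|\mathcal S|$. The function $D$ is concave, increasing, $2\sigma^2$-Lipschitz and bounded by $\sigma^2$. We apply Jensen's inequality for each $S$ separately and then use Proposition 1. The $\pi$-average of the tracking error is then at most $\sum_S\pi_Sc_S$, where
$$c_S:=D(R_S)+C'\log M/M .$$

It remains to remove the prior. Let $\mathcal C\subset\mathbb R^{\mathcal S}$ consist of the vectors that dominate, coordinatewise, the error vector of some filter with values in $[-A,A]^N$. This set is closed under increasing coordinates. It is convex, because filters can be averaged and the loss is convex. Suppose $(c_S+1/M)_S\notin\mathcal C$. A separating hyperplane then has a nonnegative normal, which we normalize to a prior $\pi$. Under this prior every such filter has average error at least $\sum_S\pi_Sc_S+1/M$, a contradiction.

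(ii) Shorten the trials to length $L=\ell\lceil M^9/\ell\rceil$. Let $\mathbb P_S$ be the law of one trial, and let $\hat S$ maximize the likelihood over $\mathcal S$. By Markov's inequality for the square root of the likelihood ratio,
$$\Pr(\hat S=S')\le\Big(\int\sqrt{d\mathbb P_S\,d\mathbb P_{S'}}\Big)^K\le\exp\big(-K\,\mathrm{TV}(\mathbb P_S,\mathbb P_{S'})^2/2\big).$$
A union bound and integration of the tail give $\mathbb E\,\mathrm{TV}^2\le2(1+\log|\mathcal S|)/K$. Hence
$$\mathbb E\,\mathrm{TV}(\mathbb P_S,\mathbb P_{\hat S})\le2M^2/\sqrt K. \tag{4}$$

Define $\hat\nu$ by the following sampler. Simulate a noisy trial from $\hat S$, apply the filter from (i), and return one of the $L/\ell$ disjoint windows of length $\ell$, chosen uniformly.

Couple the simulated trial with a fresh trial of $S$ so that they agree outside an event of probability $\mathrm{TV}(\mathbb P_S,\mathbb P_{\hat S})$. By stationarity, the corresponding noise-free window of $S$ has law $\nu_S$. So $\mathbb E\Delta(\hat\nu,\nu_S)$ exceeds the tracking error for $S$ by at most $4A^2\cdot2M^2/\sqrt K\le32/M$. ∎

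**Remark 1.** Suppose that $R_S\le R$ throughout $\mathcal S$. Then $\Delta(\hat\nu,\nu_{\hat S})\le D(R)+\varepsilon_M$ by (i). By the triangle inequality, the freely running network $\hat S$ itself has error at most $4D(R)+4\varepsilon_M$.

### 3.3 The barrier created by chaotic dynamics

By (4), the law of the *noisy* data can always be learned from polynomially many trials. One might expect the error in Theorem 1(ii) to vanish as well. The next theorem shows that it cannot even be reduced. Put
$$d_*:=\min\{N\ell,\ M/\log M\}.$$

**Theorem 2.** *Fix $\sigma,\tau$ and $R,\lambda,\varepsilon>0$. There is $c>0$ with the following property. Suppose that*
$$N\le cM/\log M,\qquad d_*\ge1/c,\qquad KL\le e^{cd_*}.$$
*Then for every learner there is a standard ReLU source $S\in\mathcal S_{M,N}$, with $R_S\le R$ and $0<\lambda_{\max}\le\lambda$, on which its reconstruction error is at least $D(R)-\varepsilon$. For $\ell=L$, the same bound holds for the tracking error of every estimator, whether or not it is a filter.*

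*Proof.* See Appx. A.3 and A.4. ∎

The mechanism is as follows. Over a stretch of $n$ recorded numbers, a chaotic core produces about $nR$ nats of fresh randomness. A feed-forward part with random weights maps this randomness to one of about $e^{nR}$ points of $\mathbb R^n$. These points have variance $P$ per coordinate, with $P$ just below $\sigma^2(e^{2R}-1)$. After noise is added, the output is exponentially close to an i.i.d. sequence whose law does not depend on the weights. The learner must therefore guess the attractor blindly, and a rate-distortion bound gives error about $Pe^{-2R}\approx D(R)$.

Theorems 1 and 2 together give our main result. For $R=0$ only Theorem 1 is needed.

**Corollary 1.** *Fix $\sigma,\tau$ and $R\ge0$. Let $M\to\infty$ with*
$$N=o(M/\log M),\qquad K\ge M^{26},\qquad L\ge M^9+\ell,\qquad\log(KL)=o(d_*).$$
*Then*
$$\inf_{\hat\nu}\ \max_{S\in\mathcal S_{M,N}:\ R_S\le R}\ \mathbb E\,\Delta(\hat\nu,\nu_S)\ \longrightarrow\ \sigma^2\big(1-e^{-2R}\big).$$
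*The minimax tracking error from a single trial has the same limit, both over filters and over all estimators.*

For example, the corollary covers a scalar series in a long delay embedding ($N=1$, $\ell=M$). It also covers the instantaneous geometry of a multichannel recording ($N=\lfloor\sqrt M\rfloor$, $\ell=1$).

The chaotic core in Theorem 2 is chosen for convenience. Any standard chaotic attractor can replace it.

**Theorem 3.** *Let $F$ be a $C^2$ diffeomorphism from an open subset of $\mathbb R^k$ onto its image, with a topologically mixing hyperbolic attractor. Let $\mu$ be its physical (SRB) measure, and let $h>0$ be the sum of its positive Lyapunov exponents. Fix $\sigma,\tau,N$ and $\varepsilon>0$.*

*There is $c>0$ such that, whenever $d_*\ge1/c$, there is a family of ReLU RNNs with the following properties. Each has at most $M$ units and $N$ outputs. Each runs in a stationary regime with the orbit of $z\sim\mu$ as its input, and all of its own Lyapunov exponents are $-\infty$. If $KL\le e^{cd_*}$, then every learner, even one that knows $F$, has reconstruction error at least $D(\tau h/N)-\varepsilon$ on the outputs of some member of the family.*

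*Proof.* See Appx. A.5. ∎

### 3.4 Exponentially many observations

**Theorem 4.** *Let $\mathcal S$ be as in Theorem 1, and let $L\ge\ell$. For every $\varepsilon>0$ there is $C=C(\sigma,\varepsilon)$ such that, if $K\ge M^{24}e^{Cd}$, the maximum likelihood source satisfies $\mathbb E\Delta(\nu_{\hat S},\nu_S)\le\varepsilon$ for all $S\in\mathcal S$.*

*Proof.* We use a standard deconvolution kernel. Choose a probability density $\zeta$ on $\mathbb R$ with second moment at most $\varepsilon/8$ and with a smooth, compactly supported Fourier transform. A normalized and rescaled $|\phi|^2$ with $\hat\phi\in C_c^\infty$ will do. Dividing Fourier transforms shows that $\zeta=\mathcal N(0,\sigma^2)*\chi$ for a Schwartz function $\chi$. Hence
$$\mathrm{TV}(\nu_S*\zeta^{\otimes d},\,\nu_{S'}*\zeta^{\otimes d})\le\|\chi\|_1^d\,\mathrm{TV}(\mathbb P_S,\mathbb P_{S'}).$$
Couple $(X,Z)\sim\nu_S\otimes\zeta^{\otimes d}$ and $(X',Z')\sim\nu_{S'}\otimes\zeta^{\otimes d}$ so that $X+Z=X'+Z'$ outside an event of at most this probability. Where the sums agree, $X-X'=Z'-Z$. Thus
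$$\Delta(\nu_S,\nu_{S'})\le\varepsilon/2+4A^2\|\chi\|_1^d\,\mathrm{TV}(\mathbb P_S,\mathbb P_{S'}).$$
Take $S'=\hat S$ and apply (4). ∎

Consider the class in Corollary 1 with $\log M\ll d\ll M/\log M$. Any fixed target error above $D(R)$ needs $M^{O(1)}$ observations. Any fixed target error in $(0,D(R))$ needs $e^{\Theta(d)}$ observations.

## 4 Implications for training

*Which exponents matter.* Gradient growth is governed by $\lambda_{\max}$, whereas learnability is governed by $\tau h/N$. If $N\gg\tau h$, the attainable error is at most $2\sigma^2\tau h/N+o(1)$, however fast the gradients explode. Conversely, Theorem 2 gives networks with arbitrarily slow gradient growth on which the error is almost $\sigma^2$.

*The predictability time.* By (1), removing a fraction $\beta$ of the noise variance can be guaranteed asymptotically if and only if
$$\tau\le\frac{N\ln(1/\beta)}{2h}.$$
For one channel, one positive exponent and $\beta=1/4$, this is the time $\ln2/\lambda_{\max}$ of [18]. There it is the interval between forcings, while here it bounds the interval between observations. With several unstable directions the relevant time scale is $N/h$.

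*Generalized teacher forcing.* Suppose that $F$ is known, all units are observed, and $F^\tau$ is $a$-Lipschitz with $a>1$. Consider the forced network of [9],
$$\hat z_t=(1-\alpha)F^\tau(\hat z_{t-1})+\alpha y_t.$$
Its mean squared error per unit satisfies $e_t\le(1-\alpha)^2a^2e_{t-1}+\alpha^2\sigma^2$. The choice $\alpha=1-a^{-2}$ gives $\limsup e_t\le\alpha\sigma^2=D(\log a)$. Theorem 1 replaces $\log a$ by $\tau h/N$, for an unknown and partially observed network. Theorem 2 shows that no forcing scheme has a better worst-case guarantee.

## 5 Discussion and conclusions

We have shown that chaos limits DS reconstruction for every architecture and every training algorithm, and we have computed the limit. Networks without chaos can be reconstructed from polynomially many observations. Chaotic networks can be reconstructed down to the error $\sigma^2(1-e^{-2\tau h/N})$. Below this level the randomness that a system generates can hide its attractor for an exponentially long time.

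The scope of these results is as follows.

- They concern information. The procedures of Theorem 1 are not computationally efficient, and we do not claim that gradient descent attains (1).
- The lower bounds are worst-case statements and use hidden ReLU units. Particular chaotic systems can be much easier to learn.
- The upper bounds assume a known noise level, a finite family such as the finite-precision networks, and the finite-time exponents (2).
- Theorem 1(ii) uses independent trials in place of a mixing assumption.

It remains open whether the barrier persists when all units are observed, and for which networks an efficient algorithm reaches it.

## A Appendix

### A.1 Theorems: Preliminaries

We write $H$ for Shannon entropy and $\mathrm{ent}$ for differential entropy. We use the following known results.

**(F1)** [22, 4] If $Y\in\mathbb R^N$ has a smooth positive density $p$ and finite variance, then $\mathbb E|\nabla\log p(Y)|^2\ge2\pi eN\,e^{-2\,\mathrm{ent}(Y)/N}$.

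**(F2)** [6] For bounded $X$ and $Y_u=\sqrt u\,X+\xi$, we have $\frac{d}{du}I(X;Y_u)=\frac12\mathbb E|X-\mathbb E[X|Y_u]|^2$.

**(F3)** [2] If $X\in\mathbb R^n$ has total variance at most $nP$, then $I(X;X+\sigma\xi)\le\frac n2\log(1+P/\sigma^2)$. If $X$ has finite differential entropy, then every random vector $V$ satisfies
$$\frac1n\mathbb E|X-V|^2\ge\frac1{2\pi e}\exp\Big(\frac2n\big(\mathrm{ent}(X)-I(X;V)\big)\Big).$$

**(F4)** [25, Cor. 5.22] Optimal couplings can be chosen measurably in their marginals.

**(F5)** [1; 11, Ch. 20; 27] In the setting of Theorem 3, let $\Phi$ be the logarithm of the unstable Jacobian determinant.

- (a) The Kolmogorov–Sinai entropy of $\mu$ is $h=\int\Phi\,d\mu$.
- (b) The system is the image of a stationary two-sided symbol process, its Markov coding. The symbols at times $-i,\dots,i$ determine the state to within $C\vartheta^i$, for some $\vartheta<1$. The joint law of the past and of the future after a gap $i$ is within $C\vartheta^i$, in total variation, of the product of its marginals.
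- (c) For small $\delta$, the set of points that stay $\delta$-close to the orbit of $z$ for $m$ steps has measure at most $C\exp(-\sum_{t<m}\Phi(F^tz))$.
- (d) For each $\eta>0$, the measure of $\{\sum_{t<m}\Phi\circ F^t<(1-\eta)mh\}$ decays exponentially in $m$.

### A.2 Proof of Proposition 1

The support of $\mu$ is forward invariant and lies in the cube of half-side $M^2$. Choose $\Lambda=M^{C}\ge M$ that bounds the norms of all weight matrices, and the Lipschitz constant and Jacobian of $F$ on this cube. For the smooth architectures, let it also bound the second derivative. This is possible because $F$ is built from a bounded number of layers of affine maps, activations and coordinatewise products. Put $\Gamma=\Lambda^{2s}$.

*Step 1: a scale at which $F^s$ is nearly linear.* We claim that there are $\delta\in[\Gamma^{-3M^5},\Gamma^{-3}]$ and $\mathcal G\subset\operatorname{supp}\mu$, with $\mu(\mathcal G)\ge1-M^{-2}$, such that
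$$|F^sz'-F^sz-J_s(z)(z'-z)|\le\delta\qquad\text{for }z,z'\in\mathcal G,\ |z-z'|\le\delta. \tag{5}$$
Write $\Delta_t=F^tz'-F^tz$ and $\Delta_{t+1}=J_1(F^tz)\Delta_t+r_t$. Then $|\Delta_t|\le\Lambda^t\delta$, and the left side of (5) is at most $s\Lambda^s\max_{t<s}|r_t|$. So it suffices to show that $|r_t|\le\delta/\Gamma$.

In the smooth case $|r_t|\le\Lambda|\Delta_t|^2\le\Gamma\delta^2$. We take $\delta=\Gamma^{-3}$ and $\mathcal G=\operatorname{supp}\mu$.

For standard ReLU networks and PLRNNs, consider the scales $\delta=\Gamma^{-3j}$ with $1\le j\le M^5$. The intervals $(\delta\Gamma^{-2},\delta\Gamma]$ are disjoint, and there are at most $M$ ReLU arguments. Hence, for one of these scales, the $\mu$-probability that some argument has its modulus in the interval is at most $M^{-4}$. Let $\mathcal G$ consist of the points of the support whose orbit avoids this event at times $0,\dots,s-1$. By invariance, $\mu(\mathcal G)\ge1-sM^{-4}=1-M^{-2}$.

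For $z,z'$ as in (5), corresponding ReLU arguments differ by at most $\Lambda^s\delta\le\delta\Gamma/2$. There are thus only two possibilities.

- Both exceed $\delta\Gamma$ in modulus and have the same sign. Then the linearization of that ReLU is exact.
- Both have modulus at most $\delta\Gamma^{-2}$. Then its linearization error is at most $2\delta\Gamma^{-2}$.

Hence $|r_t|\le2\Lambda\sqrt M\,\delta\Gamma^{-2}\le\delta/\Gamma$, which proves (5).

*Step 2: counting cells.* Partition the state space into cubes of side $\delta/\sqrt M$, and write $[z]$ for the cell of $z$. Let $z\in\mathcal G$. By (5), all cells that meet $F^s([z]\cap\mathcal G)$ lie in a box with half-sides $\delta(\varsigma_i(J_s(z))+2)$. Comparing volumes, there are at most
$$(6\sqrt M)^M\prod_i\max\{1,\varsigma_i(J_s(z))\}$$
of them. For any cell, $F^s([z]\cap\operatorname{supp}\mu)$ meets at most $(6\sqrt M\Lambda^s)^M$ cells. Conditioning on whether $z\in\mathcal G$ gives
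$$H\big([F^sz]\,\big|\,[z]\big)\le\log2+M\log(6\sqrt M)+s\,h(S)+M^{-2}Ms\log\Lambda=s\,h(S)+O(M\log M).$$
Since $\log(1/\delta)=O(M^7\log M)$, we also have $H([z])=O(M^8\log M)$.

*Step 3: describing the orbit.* Let $U=([F^{js}z])_{0\le j\le\tau L/s}$. The chain rule and invariance give
$$H(U)\le\tau L\big(h(S)+O(\log M/M)\big)+O(M^8\log M).$$
The sequence $U$ determines each $x_t$ to within $\Lambda^{s+1}\delta\le1/M$. By (F3), $I(x_{1:L};y_{1:L}|U)\le L/(2\sigma^2M^2)$. The claim follows from $I(x_{1:L};y_{1:L})\le H(U)+I(x_{1:L};y_{1:L}|U)$. ∎

### A.3 An encoder that hides its weights

This construction is common to Theorems 2 and 3. Fix $R>0$ and $\eta\in(0,1/10)$. Constants may depend on $\eta$ and on the quantities fixed in the theorems, but not on $M,\ell,K,L$. In Theorem 2 they do not depend on $N$ either. The symbol $o(1)$ refers to $d_*\to\infty$.

*Block sizes.* Let $c_0>0$ be a small constant, and assume $N\le c_0M/\log M$. Put
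$$\ell_0=\max\Big\{1,\Big\lfloor\min\Big(\eta\ell,\frac{c_0M}{N\log M}\Big)\Big\rfloor\Big\},\qquad n=N\ell_0,\qquad m=\tau\ell_0 .$$
Then $\frac12\min(\eta,c_0)\,d_*\le n\le c_0M/\log M$. Our networks will have $O(n\log n)$ units, which is at most $M$ if $c_0$ is small enough.

*Output nonlinearity.* Define $P$ by $\frac12\log(1+P/\sigma^2)=(1-5\eta)R$. Approximating a truncated Gaussian by a histogram, choose a strictly increasing piecewise linear function $g_0:[0,\frac12]\to[-A_0,A_0]$. We take $A_0$, the breakpoints and the values at the breakpoints to be rational. We require that the image $G$ of a uniform variable under $g_0$ satisfies
$$\operatorname{Var}G\le P,\qquad e^{2\,\mathrm{ent}(G)}/(2\pi e)\ge(1-\eta)P .$$
Put $g(t)=g_0(\operatorname{dist}(t,\mathbb Z))$, and let $q$ be the density of $G+\sigma\xi$.

*Codewords.* The input is a stationary sequence of symbols $w_t\in[0,Q]^k$, where $Q$ is constant and $km=O(n)$. A *block* $v\in[0,Q]^{km}$ lists $m$ consecutive symbols. The unknown weights are $\theta=(a_j,\beta_j)_{j\le n}$, with $a_j\in[0,1]^{km}$ and $\beta_j\in[0,1]$. We draw all their entries independently and uniformly. The codeword of $v$ is
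$$X_\theta(v)=\big(g(\langle a_j,v\rangle+\beta_j)\big)_{j\le n}.$$
For fixed $v$, its coordinates are independent copies of $G$.

Call $v$ and $v'$ *compatible* if no coordinate of $v-v'$ is a nonzero integer. If they are not compatible, then $\langle a_j,v-v'\rangle$ is uniform modulo 1. Moreover, $\langle a_j,v\rangle+\beta_j$ modulo 1 is uniform and independent of $a_j$. Therefore
$$X_\theta(v)\text{ and }X_\theta(v')\text{ are independent unless }v,v'\text{ are compatible.} \tag{6}$$

*Realization as an RNN.* A *register* is a scalar variable that is updated by applying a continuous piecewise linear function, with $O(1)$ pieces, to an affine combination of the previous registers. On the relevant range, write this function as $c+\sum_ic_i\,\mathrm{ReLU}(\cdot-t_i)$, and make each ReLU term a unit. Each register is then an affine function of its own $O(1)$ units. A system of registers is thus a standard ReLU RNN. The encoder has four parts.

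1. *Clock.* For $p\in\mathbb Z/m\mathbb Z$, register $\mathsf c_p$ is updated to $\min\{1,\max\{0,3\mathsf c_{p-1}-1\}\}$. The clock cycles through the unit vectors. Its phase is uniform and independent of the symbols.
2. *Delay line.* It stores the last $2m$ symbols.
3. *Chains.* For $0\le p<m$ and each channel $i\le N$, one chain reads the block $v$ stored at lags $p,\dots,p+m-1$. It forms $\langle a_j,v\rangle+\beta_j$ with $j=N\lfloor p/\tau\rfloor+i$. This number lies in $[0,2^{r_0}]$ for an integer $r_0=O(\log n)$. The folds $t\mapsto2^r-|t-2^r|$, for $r=r_0-1,\dots,0,-1$, turn it into its distance from $\mathbb Z$. Applying $g_0$ gives the chain's value $\mathsf g_{p,i}$. All chains have the same depth.
4. *Gates.* Register $\mathsf o_{p,i}$ is updated to $\mathrm{ReLU}(\mathsf g_{p,i}+A_0-3A_0(1-\mathsf c_p))$. Output $i$ is $\sum_p\mathsf o_{p,i}-A_0$.

This uses $O(n\log n)$ units. The lag of the selected chain advances with the clock. Hence all outputs in one clock cycle come from the same block $v$, and successive cycles use successive blocks. Any $\tau$ consecutive steps contain exactly one observation time. So, whatever the phase, the $\ell_0$ observations in a cycle show each coordinate of $X_\theta(v)$ exactly once.

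The clock has derivative zero along its orbit, and the other parts are feed-forward. The encoder's own Jacobian products therefore vanish after $O(m+\log n)$ steps.

We impose two conditions on the symbols.

**(C1)** A block $v$ is an integer vector with probability $1-o(1)$, and $H(\lfloor v\rfloor)\le(1+\eta)nR$.

**(C2)** There is a $\sigma$-field $\mathcal F$ of the driving system that determines either all earlier blocks or all later blocks, and has the following property. Let $\kappa(v)$ be the mass that the conditional law of the block, given $\mathcal F$, assigns to the vectors compatible with $v$. Then $\Pr\big(\kappa(v)>e^{-(1-3\eta)nR}\big)\le e^{-cn}$ for a constant $c>0$.

**Proposition 2.** *Assume (C1) and (C2). There is $c'>0$ such that, for $KL\le e^{c'n}$, the reconstruction error of every learner, averaged over $\theta$, is at least*
$$D_\eta-o(1),\qquad D_\eta:=(1-2\eta)(1-\eta)P\,e^{-2(1+2\eta)R}.$$
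*If $\ell=L$, the same holds for the tracking error of every estimator. Moreover, $D_\eta\to D(R)$ as $\eta\to0$.*

*Proof.* The last statement follows from the definition of $P$.

*Step 1: one noisy codeword is almost i.i.d.* Condition on $\mathcal F$, and let $\pi$ be the conditional law of $v$. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density, and put
$$r(x,y)=\prod_{j\le n}\frac{\varphi(y_j-x_j)}{q(y_j)},\qquad Z(y)=\int r(X_\theta(v),y)\,\pi(dv).$$
Then $Z$ is the density of the noisy codeword relative to $q^{\otimes n}$. For all $v$ and $y$ we have $\mathbb E_\theta\,r(X_\theta(v),y)=1$.

Let $Z_1$ be the same integral, restricted to those $v$ for which
$$\kappa(v)\le e^{-(1-3\eta)nR}\qquad\text{and}\qquad r(X_\theta(v),y)\le e^{(1-4\eta)nR}.$$
By (6), only compatible pairs contribute to the variance of $Z_1(y)$ over $\theta$. For such a pair, bound one factor by its truncation level. The other has mean at most 1. This gives
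$$\operatorname{Var}_\theta Z_1(y)\le e^{(1-4\eta)nR}\,e^{-(1-3\eta)nR}=e^{-\eta nR}.$$

Next, average over $\mathcal F$, $\theta$ and $y\sim q^{\otimes n}$. By (C2),
$$\mathbb E(Z-Z_1)\le e^{-cn}+\Pr\Big(\sum_{j\le n}\iota_j>(1-4\eta)nR\Big),$$
where the $\iota_j$ are independent copies of $\log\big(\varphi(\sigma\xi)/q(G+\sigma\xi)\big)$. Their mean is $I(G;G+\sigma\xi)$, which is at most $(1-5\eta)R$ by (F3). Since $G$ is bounded, their modulus is at most $C(1+|\xi|)$. Chernoff's bound therefore makes the last probability exponentially small.

Consequently, for some $c_1>0$ and all large $n$,
$$\mathbb E|Z-1|\le e^{-\eta nR/2}+2\,\mathbb E(Z-Z_1)\le e^{-c_1n}. \tag{7}$$

*Step 2: all data are almost i.i.d.* A trial meets at most $L$ cycles. We complete the first and last of them with fictitious observations.

Fix $\theta$ and the phase. Order the cycles forward or backward in time, so that the $\sigma$-field in (C2) for each block determines the blocks preceding it in this order. Replace the noisy codewords by independent samples from $q^{\otimes n}$, one at a time, starting from the last in the order. By (7), each replacement changes the joint law by at most $e^{-c_1n}$ in total variation, on average over $\theta$.

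Let $Y$ denote all the data, and let $Y^\circ$ be an array of i.i.d. samples from $q$ of the same shape. Taking $c'\le c_1/2$, we obtain
$$\mathbb E_\theta\,\mathrm{TV}\big(\mathrm{law}(Y|\theta),\,\mathrm{law}(Y^\circ)\big)\le KLe^{-c_1n}=o(1). \tag{8}$$

*Step 3: a blind guess has large error.* Let $V\in[-A_0,A_0]^{N\ell}$ be any random vector, defined jointly with $\theta$, the symbols and the phase, that is independent of $\theta$. We claim that
$$\frac1{N\ell}\mathbb E|V-x_{1:\ell}|^2\ge D_\eta-o(1). \tag{9}$$

For every phase, the window contains the observations of at least $(1-2\eta)\ell/\ell_0$ complete cycles. This is clear if $\ell_0=1$, and otherwise follows from $\ell_0\le\eta\ell$. Consider the $j$-th of these cycles. Let $v$ be its block and $V'$ the corresponding $n$ coordinates of $V$, and put $X'=X_\theta(\lfloor v\rfloor)$.

The coordinates of $X'$ are independent copies of $G$. By (C1), $X'$ equals the true codeword with probability $1-o(1)$. Since $V'$ is a function of $V$ and the phase,
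$$I(V';X')\le I(V;\theta)+H(\lfloor v\rfloor)+\log m\le(1+2\eta)nR$$
for large $n$. By (F3),
$$\frac1n\mathbb E|V'-X'|^2\ge(1-\eta)P\,e^{-2(1+2\eta)R}.$$
All coordinates are bounded, so replacing $X'$ by the true codeword costs $o(1)$. Summing over the cycles proves (9).

*Step 4: conclusion.* Projecting an estimate coordinatewise onto $[-A_0,A_0]$ does not increase its error. We may therefore assume that all losses are at most $4A_0^2$.

For reconstruction, (8) lets us feed the learner with $Y^\circ$, drawn independently of $\theta$, at a cost of $o(1)$. Given $(\theta,Y^\circ)$, draw $(V,x_{1:\ell})$ from an optimal coupling of $\hat\nu(Y^\circ)$ and the true law, using (F4). Then draw the symbols and the phase from their conditional law given $(\theta,x_{1:\ell})$. They have their stationary law independently of $\theta$, and $V$ is independent of $\theta$. So (9) applies.

For tracking, use (8) to couple $Y$, conditionally on $\theta$, with an array $Y^\circ$ such that $\Pr(Y\ne Y^\circ)=o(1)$. Then $Y^\circ$ is independent of $\theta$, and we apply (9) to $V=\hat x(Y^\circ)$. ∎

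**Remark 2.** Because the losses are bounded, Proposition 2 survives small changes to the network. It suffices that the outputs stay in $[-A_0,A_0]$, that they change by $o(1)$ in mean square per coordinate, and that the law of the data changes by $o(1)$ in total variation.

### A.4 Proof of Theorem 2

*The chaotic core.* Put
$$k=\Big\lceil\frac{NR}{\tau\lambda}\Big\rceil,\qquad\lambda_0=\frac{NR}{\tau k},\qquad Q=\lceil e^\lambda\rceil .$$
Then $\min(R/\tau,\lambda/2)\le\lambda_0\le\lambda$ and $km\lambda_0=nR$. In particular, $km\asymp n$.

Divide $[0,1]$ into $Q$ *plateaus*, separated by $Q-1$ *ramps* of length $1/M$. We choose the plateau lengths to be multiples of $1/M$ and bounded below by a positive constant. We also require that the entropy $H_0$ of the vector of all $2Q-1$ lengths satisfies
$$(1-2\eta)\lambda_0\le H_0\le(1-\eta)\lambda_0 .$$
This is possible for large $M$. Indeed, the entropy of $(1-(Q-1)t,t,\dots,t)$ increases continuously from $0$ to $\log Q\ge\lambda_0$ as $t$ runs through $[0,1/Q]$. Rounding and inserting the ramps change it by $O(\log M/M)$.

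Let $f$ map each of the $2Q-1$ intervals affinely onto $[0,1]$, with alternating orientation. Then $f$ is continuous and preserves Lebesgue measure. Under this measure the intervals visited by an orbit are i.i.d., and the Lyapunov exponent is $H_0$.

Let $\psi$ take the values $0,\dots,Q-1$ on the successive plateaus and be linear on the ramps. Add $k$ registers $u_i$, each updated to $f(u_i)$, and feed the symbols $w=(\psi(u_i))_{i\le k}$ into the encoder. The result is an autonomous standard ReLU RNN with $O(n\log n)$ units.

*Its invariant measure.* Start uniformly in a box, of side $M^{-O(1)}$, on which $u\in(0,1)^k$ and the clock is within $1/3$ of a unit vector. The clock is exact after one step, and the law of $u$ is absolutely continuous. After $t_0=O(m+\log n)$ steps, the state is a continuous function of the values of $u$ and of the clock $t_0$ steps earlier.

The product map $f\times\dots\times f$ is mixing. So the time-averaged laws converge to an ergodic measure $\mu$, under which $u$ and the phase are uniform and independent.

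*Its Lyapunov spectrum.* Let $\Pi$ be the linear part of the map from the state to $u$. Its rows have disjoint supports and norms at least 1, so it has a right inverse of norm at most 1. Almost everywhere,
$$\Pi J_t=\operatorname{diag}\big((f^t)'(u_i)\big)\,\Pi ,$$
and $J_{t_0}$ vanishes on $\ker\Pi$. Hence, for $t\ge t_0$,
$$J_t=T\,\operatorname{diag}\big((f^{t-t_0})'(u_i)\big)\,\Pi\qquad\text{with }\|T\|\,\|\Pi\|\le M^{O(t_0)}.$$
These identities show that $k$ exponents equal $H_0\le\lambda$ and that the others are $-\infty$. Since $|f'|\ge1$ and $kt_0=O(M)$, they also give
$$h(S)\le kH_0+\frac{O(kt_0\log M)}{M^2}\le(1-\eta)\frac{NR}\tau+o(1).$$
Thus $R_S\le R$ for large $M$.

*Conditions (C1) and (C2).* Let $\omega$ list the $km$ intervals visited during a block, and let $u^+$ be the value of $u$ just after the block. A ramp occurs in $\omega$ with probability at most $kmQ/M=o(1)$. The vector $\lfloor v\rfloor$ is almost surely a function of $\omega$, and $H(\omega)=kmH_0\le nR$. This proves (C1).

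Let $\mathcal F$ be generated by $u^+$, which determines all later blocks. Every branch of $f$ is affine and onto, so $\omega$ is independent of $u^+$. A block compatible with $v$ must visit, wherever $\omega$ has a plateau, either the same plateau or a ramp. Writing $|\omega_j|$ for the length of the interval $\omega_j$, we get
$$-\log\kappa(v)\ge\sum_{j\le km}\mathbf 1\{\omega_j\text{ is a plateau}\}\,\log\frac1{|\omega_j|+Q/M}.$$
The summands are i.i.d. and bounded, with mean $H_0-o(1)$. The sum therefore has mean at least $(1-2\eta-o(1))nR$, and Hoeffding's inequality gives (C2).

*Finite precision.* All weights and states are $O(M)$. Apart from $\theta$, the constants in the construction are rational with a common denominator of size $M^{O(1)}$. Round the entries of $\theta$ down to multiples of $2^{-\lfloor M/2\rfloor}$. For large $M$ the source then belongs to $\mathcal S_{M,N}$.

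Rounding changes each output coordinate by at most $2^{-M/3}$. It therefore changes the law of the data by at most $\sqrt{NKL}\,2^{-M/3}/\sigma=o(1)$ in total variation.

By Proposition 2 and Remark 2, the error averaged over $\theta$ is at least $D_\eta-o(1)$. So it is at least this large for some $\theta$. Choosing first $\eta$ and then $c$ small enough completes the proof. ∎

### A.5 Proof of Theorem 3

Take $R=\tau h/N$, so that $nR=mh$. Cover the attractor by a grid of cubes whose diameter is at most the $\delta$ of (F5c). We choose the offset of the grid so that
$$\mu(\rho\text{-neighborhood of the grid hyperplanes})\le C\sqrt\rho\qquad\text{for all }\rho>0. \tag{10}$$
Such an offset exists. Averaged over offsets, the left side is $O(\rho)$. So the sum over $i\ge0$ of $2^{i/2}$ times its value at $\rho=2^{-i}$ has finite mean, and is finite for some offset.

Let $w_t\in\{0,\dots,Q\}^k$ be the integer coordinates of the cube containing $F^tz$, and let $v=(w_0,\dots,w_{m-1})$. By (F5a), $H(v)\le m(h+o(1))$, which proves (C1).

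For (C2), let $\mathcal F$ be generated by the past $(w_t)_{t<0}$. Put $j=\lceil\eta m\rceil$ and $v^*=(w_j,\dots,w_{m-1})$. Integer vectors are compatible only if they are equal. Hence $\kappa(v)\le p(v^*|\mathcal F)$, where $p$ denotes the probability mass function of $v^*$.

By (F5b) and (10), the Markov symbols at times $t-i,\dots,t+i$ determine $w_t$ outside an event of probability $C\vartheta^{i/2}$. We use this with $i=\lfloor j/3\rfloor+|t|$ for $t<0$, and with $i=\lfloor j/3\rfloor$ for $j\le t<m$. Outside an event of probability exponentially small in $m$, the past then agrees with a function of the Markov symbols at times at most $j/3$. Likewise, $v^*$ agrees with a function of those at times at least $2j/3$.

By the mixing property in (F5b), the joint law of the past and $v^*$ is within $e^{-cm}$ of the product of its marginals. The event $\{p(v^*|\mathcal F)>2p(v^*)\}$ has at least twice as much mass under the joint law as under the product law. Its probability is therefore at most $2e^{-cm}$.

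By (F5c) and (F5d), outside another exponentially small event,
$$2p(v^*)\le2C\,e^{-(1-\eta)(m-j)h}\le e^{-(1-3\eta)mh}.$$
This proves (C2).

It remains to compute the symbols with ReLU units. Each coordinate of $w$ is a sum of $O(1)$ indicators $\mathbf 1\{z_i>t\}$. Apply the map $u\mapsto\min\{1,\max\{0,2u\}\}$ to $z_i-t$ along a chain of $n$ registers. The result equals the indicator unless $0<z_i-t<2^{-n}$. This adds $O(n)$ feed-forward units and a fixed delay.

By (10), each observation differs from its ideal value with probability $O(m2^{-n/2})$. For small $c$ we have $KLm2^{-n/2}=o(1)$, so Proposition 2 and Remark 2 apply. Choosing $\eta$ small gives the bound $D(\tau h/N)-\varepsilon$. ∎
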